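# Counterweight: Tight Privacy Budgets for One-Way Marginals with Unequal Errors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

To reduce relative errors, a differentially private algorithm can give different marginals different noise scales $\lambda_1\le\dots\le\lambda_m$. The standard price is a privacy budget proportional to $\sum_j 1/\lambda_j$. Xiao et al. optimize the scales under this *sum rule*, and they evaluate their *iReduct* algorithm against an *Oracle* that chooses the scales from the exact counts.

This paper shows that the sum rule can be broken, and determines by how much. For $\epsilon$-differential privacy with $\epsilon\le1$, we characterize the attainable expected errors of one-way marginals up to a constant factor, provided that each error is at most a small fraction of the average count in its marginal. For $n$ tuples with binary attributes, the sum is replaced by $\max_j j/\lambda_j$ plus only its $\lceil\ln(3+\epsilon n)\rceil$ largest terms. The upper bound is attained by *Counterweight*, an algorithm that runs in expected polynomial time with exact real arithmetic. For binary attributes and a sanity bound of at least a large constant times $m\log m/\epsilon$, we also determine the locally minimax relative error around every dataset. It is smaller than the error of *Oracle* by a factor of up to $\Theta(\log m)$, and no algorithm that sees only the marginals can obtain this gain.

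**Categories and Subject Descriptors:** H.2.0 [Database Management]: Security, integrity, and protection

**General Terms:** Algorithms, Theory

**Keywords:** Differential Privacy, Relative Error, Lower Bounds

## 1. INTRODUCTION

The tables in a statistical release seldom need the same precision. An error of a hundred people is harmless in a table of gender, but it may erase a table about a rare disease. A publisher who uses differential privacy [7] therefore has to decide which tables receive little noise and which receive more.

The usual method treats the privacy parameter $\epsilon$ as a budget to be divided. Laplace noise of scale $\lambda_j$ on the $j$-th marginal costs $2/\lambda_j$, and the costs add up. Xiao, Bender, Hay, and Gehrke [17] use this rule to reduce relative errors. Their *Oracle* method finds the best division from the true counts, and their private algorithm *iReduct* nearly matches it in experiments. They regard *Oracle* as a lower bound for a broad class of private algorithms. How far their results can be improved thus depends on whether the costs really have to add up.

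When all scales are equal, they do, by the packing argument of Hardt and Talwar [11]. Unequal scales leave a gap. Suppose that there are $m$ binary attributes and that we want error about $j/\epsilon$ on the $j$-th. Packing does not exclude this. The sum rule, however, charges about $\epsilon\ln m$ for it.

**Our Contributions.** We close this gap for $\epsilon\le1$, and we find that the answer depends on the size of the dataset.

- The sum rule binds, up to a constant, every algorithm that sees only the one-way marginals, once $n\ge14m/\epsilon$ (Section 3).
- An algorithm that also inspects the tuples can do better. *Counterweight* (Section 4) pays a packing cost, plus the sum rule for only the $O(\log(3+\epsilon n))$ most accurate marginals.
- Both costs are necessary whenever each target error is at most $1/26$ of the average count in its marginal (Section 5). In the example above, for $\epsilon n\ge52m^2$, the best attainable errors proportional to $j$ are
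$$\Theta\Big(\frac j\epsilon\cdot\big(1+\log\min\{m,\log\epsilon n\}\big)\Big).$$
- For binary attributes and a large enough sanity bound, one private algorithm attains the locally minimax relative error around every dataset, up to a constant (Section 6). It beats *Oracle* by a factor $\Theta(\log m)$ on some datasets of size $O(m^3\log m/\epsilon)$, and no larger factor is possible in the locally minimax sense.

The results are asymptotic. Our constants are large, and we do not claim a practical gain on the nine-attribute census data of [17].

## 2. PRELIMINARIES

### 2.1 Problem Formulation

A dataset $T$ is a multiset of $n$ tuples $x=(x_1,\dots,x_m)$, where attribute $j$ takes $s_j\ge2$ values. The count $q_{jc}(T)$ is the number of tuples with $x_j=c$. The counts for a fixed $j$ form the $j$-th *one-way marginal*, and $q(T)$ denotes the vector of all counts.

Two datasets are *neighbors* if one is obtained from the other by replacing a tuple. An algorithm is *$\epsilon$-differentially private* ($\epsilon$-DP) if passing to a neighbor changes the probability of any set of outputs by a factor of at most $e^\epsilon$. Throughout, $0<\epsilon\le1$, and asymptotic notation hides only absolute constants. Running times assume exact arithmetic, elementary functions, and uniform sampling on real numbers.

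**DEFINITION 1 (ACCURACY).** *Let $\Lambda=[\lambda_1,\dots,\lambda_m]$ with $0<\lambda_1\le\dots\le\lambda_m$. An algorithm with output $y$ has* **accuracy $\Lambda$** *if $E|y_{jc}-q_{jc}(T)|\le\lambda_j$ for all $T$, $j$, and $c$.* □

**DEFINITION 2 (PACKING COST AND HEAD COST).** *For an integer $h\ge0$, let*
$$P(\Lambda)=\sup_{t>0}\sum_{j:\lambda_j\le t}\min\Big\{\frac1{\lambda_j},\frac{s_j}t\Big\},\qquad H_h(\Lambda)=\sum_{j\le\min\{h,m\}}\frac1{\lambda_j}.\quad\square$$

Both costs are at most $\sum_j1/\lambda_j$, and both scale inversely with $\Lambda$. For binary attributes, $P(\Lambda)$ lies between $\max_jj/\lambda_j$ and twice that value.

### 2.2 The Main Theorem

**THEOREM 1 (ATTAINABLE ACCURACY).** *There is an absolute constant $C$ with the following property. Let $h=\lceil\ln(3+\epsilon n)\rceil$ and $B=P(\Lambda)+H_h(\Lambda)$.*

*(i) If $B\le\epsilon/C$, then some $\epsilon$-DP algorithm has accuracy $\Lambda$. Its expected running time is polynomial in $n$ and $\sum_js_j$.*

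*(ii) If some $\epsilon$-DP algorithm has accuracy $\Lambda$, and $26s_j\lambda_j\le n$ for all $j$, then $B\le C\epsilon$.* □

Part (i) also applies to multi-dimensional and overlapping marginals, since each marginal can be treated as one derived attribute. Part (ii) applies to marginals on disjoint sets of attributes.

| Symbol | Meaning |
|---|---|
| $P$, $H_h$ | packing cost and head cost |
| $b$ | the budget parameter of *Counterweight* |
| $z$ | the noise vector $y-q(T)$ |
| $t$ | an auxiliary integer, never published |
| $f_t$ | the density of independent noise at level $t$ |
| $A_t(x,z)$ | the alignment of tuple $x$ with $z$ |
| $W_{T,t}(z)$ | the factor by which *Counterweight* reweights $f_t$ |

**Table 1: Main Symbols**

## 3. FIRST-CUT SOLUTIONS

We begin with two natural attempts to avoid the sum rule. The first cannot improve the accuracy, and the second does not provide the desired privacy.

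### 3.1 Better Noise on the Counts

Call an algorithm *count-based* if its output distribution depends on $T$ only through $q(T)$. This class includes all data-independent additive noise, however it is correlated. It also includes *TwoPhase* and *iReduct* [17] applied to the one-way marginals, with any rule for choosing the scales.

The next lemma shows that these algorithms obey the sum rule. Its second case, needed in Section 5, shows that every algorithm obeys the rule on logarithmically many attributes.

Choose $k$ attributes and two values of each, called 0 and 1. Fix $n-F$ tuples arbitrarily. The other $F$ tuples are *free*: they range over $\{0,1\}^k$ on the chosen attributes and share fixed values on the rest.

**LEMMA 1 (SUM RULE).** *Let $\mathcal G$ be $\epsilon$-DP. Suppose that either (a) $\mathcal G$ is count-based and $F\ge14k/\epsilon$, or (b) $F\ge16^{k+1}/\epsilon$. Then there is a distribution of the free tuples under which the mean absolute errors $e_1,\dots,e_k$ of $\mathcal G$ on the counts of value 1 satisfy $\sum_j1/e_j\le40\epsilon$.*

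PROOF. In both cases, the vector of these $k$ counts will be a constant plus $v$, where $v$ is uniform on $\{0,\dots,M-1\}^k$ and $M$ is even. Let $p_y(v)$ be the joint density of $v$ and the output $y$, with respect to a dominating measure $dy$. It is zero outside the box. We first show that
$$\int\sum_{v\in\mathbb Z^k}\ \max_{x\in\{0,1\}^k}p_y(v-x)\,dy\le1+2\epsilon.\tag{1}$$

*Case (a).* Take an even $M\in[12k/\epsilon,14k/\epsilon]$. Let attribute $j$ equal 1 in the first $v_j$ free tuples. Some free tuple is all-zero, and replacing it by $x$ adds $x$ to the counts. Hence the maximum in (1) is at most $e^\epsilon M^{-k}$ times the output density at count vector $v$. It vanishes unless $v\in\{0,\dots,M\}^k$. The left side of (1) is therefore at most $e^\epsilon(1+1/M)^k\le e^{13\epsilon/12}\le1+2\epsilon$.

*Case (b).* Take $M=2\lceil2^{k+1}(k+1)/\epsilon\rceil$. For each pattern $x$ with at least two ones, include $w_x$ copies of $x$, where the $w_x$ are uniform on $\{0,\dots,M-1\}$ and independent of each other and of $v$. Include
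$$2^kM+v_j-\sum_{x:x_j=1}w_x$$
copies of the $j$-th unit vector, and make the remaining free tuples all-zero. Attribute $j$ then has $2^kM+v_j$ ones among the free tuples. There are at most $k(2^k+1)M\le F$ nonzero free tuples.

Replacing an all-zero tuple by $x$ adds $x$ to $v$, and it increments $w_x$ if $x$ has at least two ones. This shift of $(v,w)$ is injective, and it leaves the range of $(v,w)$ with probability at most $(k+1)/M$. Thus $p_y(v-x)\le e^\epsilon p_y(v)+r_x(v,y)$, where $r_x\ge0$ has total mass at most $(k+1)/M$. The left side of (1) is at most $e^\epsilon+2^k(k+1)/M\le e^\epsilon+\epsilon/4\le1+2\epsilon$.

We now deduce the lemma from (1). Any finitely supported nonnegative sequence satisfies
$$\sum_i\max\{a_i,a_{i-1}\}\ge\sum_ia_i+\max_ia_i.$$
Indeed, one can use $a_i$ up to a maximizing index and $a_{i-1}$ after it. Apply the operation $a_i\mapsto\max\{a_i,a_{i-1}\}$ to $p_y$ along each of the $k$ axes in turn. The function never decreases, and the result is the maximum in (1). Consequently $\sum_jg_j\le2\epsilon$, where
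$$g_j=\int\sum_{\text{lines }L\text{ parallel to axis }j}\ \max_{v\in L}p_y(v)\,dy.$$

For fixed $y$, at most $4e_j+1$ points of such a line give an error of at most $2e_j$ on count $j$. By Markov's inequality, $1/2\le(4e_j+1)g_j$.

Finally, pair the datasets that differ only in having $v_j=2i$ or $v_j=2i+1$. They are neighbors whose counts differ by one, so their expected errors sum to at least $e^{-\epsilon}$. Hence $e_j\ge1/6$, and $g_j\ge1/(20e_j)$. □

### 3.2 Relying on Cancellation

The sum rule assumes that the privacy losses of all marginals have the same sign, whereas their signs are in fact random [8]. We might therefore add independent noise and hope that the losses cancel.

We use the logistic density $\varphi(u)=1/(4\cosh^2(u/2))$, whose mean absolute value is $2\ln2<2$. Let $\psi(u)=-(\ln\varphi)'(u)=\tanh(u/2)$, so that $|\psi|\le1$ and $0\le\psi'\le1/2$. For a tuple $x$ and a noise vector $z$, define
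$$\ell_j(x,z)=\frac1{\lambda_j}\,\psi\Big(\frac{z_{j,x_j}}{\lambda_j}\Big).$$
To first order, the presence of $x$ raises the log-likelihood of the output by $\sum_j\ell_j(x,z)$.

**EXAMPLE 1.** Take binary attributes and independent logistic noise of scales $\lambda_j=j/\epsilon$. For a fixed tuple $x$, the sum $\sum_j\ell_j(x,z)$ has mean zero and standard deviation below $\epsilon$. Now let $x^*$ select, in every marginal, the cell with the larger noise. Since $\psi$ maps a logistic variable to a uniform variable on $[-1,1]$,
$$E\sum_j\ell_j(x^*,z)=\frac13\sum_j\frac1{\lambda_j}\ge\frac\epsilon3\ln m.$$
Differential privacy must also protect the neighbor that contains $x^*$, so cancellation alone is not enough. □

## 4. REWEIGHTING THE NOISE

### 4.1 Rationale of *Counterweight*

The offending tuple in Example 1 is determined by the noise. Unless the dataset is very large, it is unlikely to contain such a tuple. We can therefore reweight the noise distribution so as to cancel the excess influence of any tuple that happens to be aligned with the noise. The reweighting is seldom active, and so it costs little accuracy.

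There is a complication. For a fixed output, replacing one tuple moves $z=y-q(T)$, which changes the corrections of all other tuples. We control this effect with a hidden integer $t$. At level $t$, at most $t$ tuples may be corrected, and only in marginals with $\lambda_j>t$. Their corrections then change by $O(t\sum_{\lambda_j>t}\lambda_j^{-2})$ in total, which is $O(P(\Lambda))$. The other marginals are paid for directly, after their noise is enlarged where necessary. To prove privacy, we compare level $t$ on one dataset with level $t+1$ on its neighbor.

### 4.2 The *Counterweight* Algorithm

The algorithm takes scales $\Lambda$ and a parameter $b$ with $P(\Lambda)\le b\le1$. We assume this condition throughout the section. Define
$$\lambda_j(t)=\max\{\lambda_j,t/s_j\},\qquad f_t(z)=\prod_{j,c}\frac1{\lambda_j(t)}\,\varphi\Big(\frac{z_{jc}}{\lambda_j(t)}\Big).$$

**PROPOSITION 1 (BOUNDS ON THE SCALES).** *We have $\lambda_j\ge j/b$. For $t>0$ and integers $h\ge1$,*
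$$\sum_{\lambda_j>t}\lambda_j^{-2}\le\frac{2b}t,\qquad\sum_{j>h}\lambda_j^{-2}\le\frac{b^2}h,\qquad\sum_{\lambda_j\le t}\frac1{\lambda_j(t)}\le b.\tag{2}$$
*In addition, $f_{t+1}\ge e^{-b}f_t$ pointwise.*

PROOF. Each term in the definition of $P$ is at least $1/t$, so at most $bt$ scales are at most $t$. This gives $\lambda_j\ge j/b$ and the second inequality. It also bounds the first sum by $\int_t^\infty2u^{-3}\cdot bu\,du=2b/t$. The third inequality restates $P\le b$.

The derivative of $\sum_js_j\ln\lambda_j(t)$ is $\sum_{s_j\lambda_j<t}s_j/t\le b$ almost everywhere. Since $\varphi(u)$ decreases with $|u|$, the last claim follows. □

**DEFINITION 3 (ALIGNMENT).** *Let $S_k(x,z)=\sum_{j\ge k}\ell_j(x,z)$ and $V_k=\sum_{j\ge k}\lambda_j^{-2}$. A tuple $x$ is* **$t$-aligned** *with $z$ if $|S_k(x,z)|>4b+tV_k$ for some $k$. Its* **alignment** *at level $t$ is*
$$A_t(x,z)=\sum_j\gamma_j\,\ell_j(x,z),\qquad\text{where }\gamma_j=\max\{0,1-t/\lambda_j\}.\quad\square$$

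The coefficients $\gamma_j\in[0,1]$ are nondecreasing, and $A_t=\sum_k(\gamma_k-\gamma_{k-1})S_k$ with $\gamma_0=0$. Hence a tuple that is not $t$-aligned satisfies
$$|A_t(x,z)|\le4b+t\sum_j\gamma_j\lambda_j^{-2}\le6b.\tag{3}$$

Let $\mathrm{ex}(a)=\mathrm{sign}(a)\max\{0,|a|-6b\}$. This function is 1-Lipschitz, and $|\mathrm{ex}(a)-a|\le6b$. We set $W_{T,t}(z)=0$ if more than $t$ tuples of $T$ are $t$-aligned with $z$. Otherwise we set
$$W_{T,t}(z)=\exp\Big(-\sum_{x\in T}\mathrm{ex}\big(A_t(x,z)\big)\Big).$$
Tuples are counted with multiplicity in both places. By (3), only $t$-aligned tuples contribute to the sum.

> **Algorithm** *Counterweight* $(T,\Lambda,b)$
> 1. let $\pi$ be the distribution on integers $t\ge\lceil1/b\rceil$ with $\pi(t)\propto e^{-bt}$
> 2. sample $(t,z)$ with density proportional to $g_T(t,z)=\pi(t)\,f_t(z)\,W_{T,t}(z)$
> 3. return $q(T)+z$

**Figure 1: The *Counterweight* Algorithm**

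Line 2 of Figure 1 is well defined, because $W_{T,t}$ is bounded uniformly in $t$ and $z$, and is positive for $t\ge n$. Appendix A implements it in expected polynomial time.

**THEOREM 2 (PRIVACY OF *Counterweight*).** *If $P(\Lambda)\le b\le1$, then Counterweight is $54b$-DP.*

PROOF. Let $T'$ be obtained from $T$ by replacing $x$ with $x'$. Fix an output $y$, and let $z=y-q(T)$ and $z'=y-q(T')$. We claim that
$$g_{T'}(t+1,z')\ge e^{-27b}\,g_T(t,z).\tag{4}$$
We may assume that the right side is positive.

*The common tuples.* Each coordinate of $z'$ is within one of the same coordinate of $z$. For any tuple $u$, the quantity $\ell_j(u,\cdot)$ therefore changes by at most $1/(2\lambda_j^2)$. So a tuple that is not $t$-aligned with $z$ is not $(t+1)$-aligned with $z'$. It follows that at most $t+1$ tuples of $T'$ are $(t+1)$-aligned with $z'$, and $W_{T',t+1}(z')>0$.

Raising $t$ by one changes $\gamma_j$ by at most $1/\lambda_j$, and only if $\lambda_j>t$. Thus every tuple $u$ satisfies
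$$|A_{t+1}(u,z')-A_t(u,z)|\le\frac32\sum_{\lambda_j>t}\lambda_j^{-2}\le\frac{3b}t.\tag{5}$$
At most $t$ common tuples contribute to either weight. Together they change its logarithm by at most $3b$.

*The replaced tuple.* Apply $|\mathrm{ex}(a)-a|\le6b$ to $x$ and to $x'$, and apply (5) to $x'$. Including the common tuples, we obtain
$$\ln\frac{W_{T',t+1}(z')}{W_{T,t}(z)}\ge A_t(x,z)-A_t(x',z)-18b.\tag{6}$$

*The noise density.* In each marginal with $x_j\ne x'_j$, passing from $z$ to $z'$ adds one to cell $x_j$ and subtracts one from cell $x'_j$. By (2), the marginals with $\lambda_j\le t$ change $\ln f_t$ by at most $2b$ in total.

If $\lambda_j>t$, then $\lambda_j(t)=\lambda_j$. By Taylor's theorem, marginal $j$ changes $\ln f_t$ by $\ell_j(x',z)-\ell_j(x,z)$, up to an error of $1/(2\lambda_j^2)$. These errors total at most $b$. Moreover, for any tuple $u$,
$$\Big|\sum_{\lambda_j>t}\ell_j(u,z)-A_t(u,z)\Big|\le t\sum_{\lambda_j>t}\lambda_j^{-2}\le2b.$$
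Therefore
$$\ln\frac{f_t(z')}{f_t(z)}\ge A_t(x',z)-A_t(x,z)-7b.\tag{7}$$

The alignments in (6) and (7) cancel. Since $f_{t+1}\ge e^{-b}f_t$ and $\pi(t+1)=e^{-b}\pi(t)$, claim (4) follows.

Now sum (4) over $t$, and then exchange the roles of $T$ and $T'$. The unnormalized output densities are within a factor $e^{27b}$ of each other. So are their integrals, which proves the theorem. □

### 4.3 Accuracy of *Counterweight*

Privacy did not depend on the head cost or on the size of the dataset. These enter when we bound the effect of the reweighting.

Let $n_x$ be the multiplicity of tuple $x$ in $T$, and let $\omega_x=\min\{1,bn_x\}$. The *effective size* of $T$ is $\nu(T)=\sum_x\omega_x\le bn$, where the sum is over distinct tuples. Below, $t\ge1/b$ is an integer, and $E_t$ and $Pr_t$ refer to $z$ drawn from $f_t$.

For fixed $x$, the variables $\ell_j(x,z)$ are independent, symmetric, and bounded by $1/\lambda_j$. Hence $\exp(\theta S_k-\theta^2V_k/2)$ is a supermartingale as $k$ decreases. The maximal inequality for nonnegative supermartingales gives, for $\theta,\alpha>0$,
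$$Pr_t\big[\,|S_k(x,z)|\ge\alpha+\theta V_k/2\text{ for some }k\,\big]\le2e^{-\theta\alpha}.\tag{8}$$

**LEMMA 2 (DOMINATING THE WEIGHT).** *Let $h\ge0$ be an integer with $H_h(\Lambda)\le b$, and let $\theta=t+h/b$. Put $R_x^\pm(z)=\exp\big(\theta(\pm A_t(x,z)-6b)\big)$. Then*
$$W_{T,t}\le1+\sum_x\omega_x(R_x^++R_x^-).\tag{9}$$
*Furthermore, $E_tR_x^\pm\le e^{-3h}$ and $E_t\big[|z_{jc}|R_x^\pm\big]\le e^{-2h}E_t|z_{jc}|$.*

PROOF. Suppose that $W_{T,t}(z)>0$, and write $d_x=|\mathrm{ex}(A_t(x,z))|$. The tuples with $d_x>0$ have total multiplicity at most $t$. By convexity,
$$W_{T,t}(z)\le\exp\Big(\sum_{d_x>0}\frac{n_x}t\cdot td_x\Big)\le1+\sum_{d_x>0}\frac{n_x}t\,e^{td_x}.$$
For these tuples, $n_x/t\le\omega_x$ and $e^{td_x}\le R_x^++R_x^-$. This proves (9).

Bound the first $h$ terms of $A_t$ by their absolute values, and apply Hoeffding's lemma to the others. Using $\theta^2/2\le t^2+h^2/b^2$ and (2),
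$$\ln E_te^{\pm\theta A_t}\le\theta b+\frac{\theta^2}2\sum_{j>h,\ \lambda_j>t}\lambda_j^{-2}\le\theta b+2bt+h\le3\theta b.$$
So $E_tR_x^\pm\le e^{-3\theta b}\le e^{-3h}$.

The same bound holds if the $j$-th term of $A_t$ is omitted. That term is at most $1/\lambda_j\le b$ in absolute value, and the remaining terms are independent of $z_{jc}$. This gives the last claim, with the factor $e^{-2\theta b}\le e^{-2h}$. □

**THEOREM 3 (ACCURACY OF *Counterweight*).** *Let $h\ge1$ be an integer. If $P(\Lambda)\le b\le1$, $H_h(\Lambda)\le b$, and $\nu(T)\le e^h$, then the output on $T$ satisfies $E|y_{jc}-q_{jc}(T)|\le40\lambda_j$ for all $j$ and $c$.*

PROOF. We first show that $E_tW_{T,t}\ge1/4$.

Apply (8) with $\theta=3h/b$ and $\alpha=3b/2$. Except with probability $2e^{-9h/2}$, we have $|S_k|\le3b$ for all $k>h$. The first $h$ terms add at most $b$. So a fixed tuple is $t$-aligned with probability at most $2e^{-9h/2}$. Also, $\max\{0,u\}\le e^{\theta u}/\theta$ for $\theta>0$. Lemma 2, in which $\theta\ge2/b$, therefore gives $E_t|\mathrm{ex}(A_t)|\le be^{-3h}$.

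Call a tuple *frequent* if $bn_x\ge1$, and *rare* otherwise. There are at most $e^h$ distinct frequent tuples. The rare tuples have total multiplicity at most $e^h/b$. The union bound and Markov's inequality give the following estimates.

- Some frequent tuple is $t$-aligned with probability at most $2e^{-7h/2}<0.07$.
- More than $t$ rare tuples are $t$-aligned with probability at most $2e^{-7h/2}<0.07$.
- The sum of $|\mathrm{ex}(A_t)|$ over the rare tuples exceeds 1 with probability at most $e^{-2h}<0.14$.

If none of these events occurs, then $W_{T,t}\ge1/e$. Hence $E_tW_{T,t}\ge0.72/e>1/4$.

On the other hand, Lemma 2 gives
$$E_t\big[|z_{jc}|W_{T,t}\big]\le(1+2e^{-h})\cdot2\lambda_j(t)\le4\lambda_j+2t.$$
The mean of $\pi$ is at most $3/b\le3\lambda_j$. Averaging both estimates over $\pi$ and dividing bounds the error by $10\lambda_j/(1/4)=40\lambda_j$. □

PROOF OF THEOREM 1(i). Let $C\ge2160$. Run *Counterweight* with scales $\Lambda/40$ and $b=\epsilon/54$. Both costs of $\Lambda/40$ are at most $b$, and $\nu(T)\le bn\le e^h$ for every $T$. Theorems 2 and 3 and Appendix A now apply. □

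## 5. MATCHING LOWER BOUNDS

The head cost is forced by Lemma 1(b). The packing cost is forced by the following standard form of the packing argument [11].

**LEMMA 3 (PACKING).** *Let $T_\sigma$, for $\sigma\in\{0,1\}^k$, be datasets of which any two differ by at most $R$ replacements. Suppose that, for uniform $\sigma$, an $\epsilon$-DP algorithm guesses $\sigma$ with at most $k/10$ wrong bits in expectation. Then $k\le3\epsilon R$.*

PROOF. Any two output distributions are within a factor $e^{\epsilon R}$. The mutual information between $\sigma$ and the output is thus at most $\epsilon R$ nats. By independence of the bits, Fano's inequality, and concavity of the binary entropy $\eta$, it is at least $k(\ln2-\eta(1/10))>k/3$. □

PROOF OF THEOREM 1(ii). Comparing two neighbors, as at the end of Lemma 1, shows that $\lambda_j\ge1/6$.

*Packing cost.* The sum defining $P$ is zero for $t<\lambda_1$ and decreases for $t\ge\max_js_j\lambda_j$. We may therefore fix $t\in[\lambda_1,n/26]$. For each $j$ with $\lambda_j\le t$, let
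$$k_j=\min\{s_j-1,\lfloor t/\lambda_j\rfloor\}\ge\frac t2\min\Big\{\frac1{\lambda_j},\frac{s_j}t\Big\}.$$
List the tuples in a fixed order. Among the first $\lfloor26t\rfloor$ tuples, reserve for attribute $j$ a collection of $k_j$ disjoint groups of size $\lceil20\lambda_j\rceil\le26\lambda_j$. One bit decides whether the $c$-th group takes value $c$ or value $s_j$ on this attribute. All remaining entries of each attribute take its last value.

Each bit can be guessed by rounding the corresponding published count. By Markov's inequality, the guess is wrong with probability at most $1/10$. Lemma 3 gives $\sum_jk_j\le78\epsilon t$, and so $P(\Lambda)\le156\epsilon$.

*Head cost.* If $\epsilon n<16^2$, then $h=O(1)$ and $H_h\le hP=O(\epsilon)$. Otherwise, apply Lemma 1(b) with $F=n$ to the first $k=\min\{m,\lfloor\log_{16}\epsilon n\rfloor-1\}$ attributes. It gives $H_k\le40\epsilon$. Since $\min\{h,m\}=O(k)$ and the terms $1/\lambda_j$ are nonincreasing, $H_h=O(\epsilon)$. □

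For the example in Section 1, put $\lambda_j=\kappa j/\epsilon$. Then $B=\Theta\big((\epsilon/\kappa)(1+\ln\min\{h,m\})\big)$. If $\epsilon n\ge52m^2$, the size condition in part (ii) holds for every $\kappa\le1+\ln m$. The optimal $\kappa$ is thus $\Theta(1+\ln\min\{h,m\})$.

## 6. CASE STUDY: RELATIVE ERRORS

### 6.1 The Optimal Overall Error

We now return to the objective of [17], for $m\ge2$ binary attributes. Given a sanity bound $0<\delta\le n$, the *overall error* of an output $y$ is
$$\frac1{2m}\sum_{j,c}\frac{|y_{jc}-q_{jc}(T)|}{\max\{\delta,q_{jc}(T)\}}.$$
Let $D_j=\max\{\delta,\min_cq_{jc}(T)\}$, and number the attributes so that $D_1\le\dots\le D_m$.

Laplace scales $\lambda_j$ give an expected overall error of $\sum_ja_j\lambda_j$, where $1/(2mD_j)\le a_j\le1/(mD_j)$. *Oracle* minimizes this subject to $\sum_j2/\lambda_j\le\epsilon$. Its error is
$$\mathrm{Orc}(T)=\frac2\epsilon\Big(\sum_j\sqrt{a_j}\Big)^2=\Theta\bigg(\frac1{\epsilon m}\Big(\sum_{j\le m}D_j^{-1/2}\Big)^2\bigg).$$
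We show that the optimal error is instead
$$\Phi(T)=\frac1{\epsilon m}\bigg[\sum_{j\le m}\frac j{D_j}+\Big(\sum_{j\le h(T)}D_j^{-1/2}\Big)^2\bigg],\qquad h(T)=\min\{m,\lceil\ln\epsilon D_1\rceil\}.$$

No lower bound can hold at a single dataset, since an algorithm may simply output that dataset's marginals. We therefore say that $T'$ is *near* $T$ if it is obtained by replacing at most $D_1/2$ tuples. This changes each $D_j$ by a factor of at most two.

**THEOREM 4 (LOCALLY OPTIMAL RELATIVE ERROR).** *There are an absolute constant $K$ and an $\epsilon$-DP algorithm with expected polynomial running time such that the following hold for every $T$ with $\epsilon D_1\ge Km\ln m$.*

*(i) The algorithm has expected overall error $O(\Phi(T))$ on $T$ and on every dataset near $T$.*

*(ii) Every $\epsilon$-DP algorithm has expected overall error $\Omega(\Phi(T))$ on some dataset near $T$.*

*(iii) Every count-based $\epsilon$-DP algorithm has expected overall error $\Omega(\mathrm{Orc}(T))$ on some dataset near $T$.* □

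The condition holds for all datasets if $\delta\ge Km\ln m/\epsilon$.

### 6.2 Instantiation of *Counterweight*

As in *TwoPhase* [17], we choose the scales from preliminary answers.

1. Add Laplace noise of scale $2m/\epsilon$ to one count of each attribute, and subtract the result from $n$ to estimate the other count. Compute estimates $\hat D_j$ from these answers. Number the attributes so that $\hat D_1\le\dots\le\hat D_m$.
2. Retain the attributes with $\hat D_j\le m^2\hat D_1$. For the others, publish the preliminary answers.
3. Let $b=\epsilon/108$ and $\hat h=\max\{1,\lceil4\ln\epsilon\hat D_1\rceil\}$. Let $Z$ be the sum of $\hat D_j^{-1/2}$ over the retained $j\le\hat h$. For retained $j$, set $\lambda_j=2(j+Z\hat D_j^{1/2})/b$ if $j\le\hat h$, and $\lambda_j=2j/b$ otherwise.
4. Run *Counterweight* on the retained attributes, sorted by scale. Clip each answer to within $\Delta=10m\ln m/\epsilon$ of its preliminary answer.

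PROOF OF THEOREM 4(i). Since $\lambda_j\ge2j/b$, at most $bt/2$ scales are at most $t$. Hence $P(\Lambda)\le b$ for every outcome of Step 1. Steps 1 and 4 are each $(\epsilon/2)$-DP, so the algorithm is $\epsilon$-DP.

The reciprocals of the scales with $j\le\hat h$ sum to at most $b/2$. Every other reciprocal is at most $b/(2\hat h)$. Thus $H_{\hat h}(\Lambda)\le b$.

For large $K$, passing to a nearby dataset changes $\Phi$ by a constant factor and leaves $\epsilon D_1\ge20m\ln m$. It suffices to prove the error bound at a dataset satisfying this last inequality.

Except with probability $m^{-4}$, all preliminary errors are at most $\Delta\le D_1/2$. Consider this event first. Each estimate is then within a factor of two of the true value for its attribute, and the same holds for the sorted sequences. Clipping does not increase any error.

Restricted to the retained attributes, all but at most $2m^3\hat D_1$ tuples equal the tuple of majority values. The effective size is therefore at most
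$$1+2bm^3\hat D_1\le(\epsilon\hat D_1)^4\le e^{\hat h}.$$
By Theorem 3, the retained attributes contribute
$$O\Big(\frac1m\sum_j\frac{\lambda_j}{\hat D_j}\Big)=O\bigg(\frac1{\epsilon m}\Big[\sum_j\frac j{\hat D_j}+Z^2\Big]\bigg)=O(\Phi(T)).$$
The last step uses $\min\{m,\hat h\}=O(h(T))$ and the monotonicity of $D_j^{-1/2}$.

On the same event, each discarded attribute has denominators $\Omega(m^2D_1)$. Its preliminary answers have unconditional mean error $2m/\epsilon$. These attributes contribute $O(1/(\epsilon mD_1))=O(\Phi(T))$ in total.

On the exceptional event, each final error is at most $\Delta$ plus the preliminary error. By the Cauchy–Schwarz inequality, this event adds $O(1/(\epsilon m))$ to each expected absolute error. It thus adds $O(\Phi(T))$ to the overall error. □

### 6.3 Optimality and the Gap to *Oracle*

PROOF OF THEOREM 4(ii) AND (iii). Make $F=\lfloor D_1/2\rfloor$ tuples of $T$ free. Let 1 denote a minority value of each attribute in $T$. For a distribution of the free tuples, let $e_j$ be the mean absolute error on the count of that value. Its denominator is at most $3D_j/2$, so the mean overall error is at least $\frac1{3m}\sum_je_j/D_j$.

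Whenever Lemma 1 applies to the first $k$ attributes, the Cauchy–Schwarz inequality gives
$$\sum_{j\le k}\frac{e_j}{D_j}\ge\frac1{40\epsilon}\Big(\sum_{j\le k}D_j^{-1/2}\Big)^2.$$
For a count-based algorithm we can take $k=m$, which proves (iii). For any algorithm we can take $k=\min\{m,\lfloor\log_{16}\epsilon F\rfloor-1\}$. For large $K$, this is at least 1 and is $\Omega(h(T))$. We obtain the second term of $\Phi(T)$.

For the first term, let $r_j=\lceil j/(8\epsilon)\rceil\le F$. An independent uniform bit $\sigma_j$ gives the value of attribute $j$ in the first $r_j$ free tuples. All other free entries are 0. Let $p_j$ be the probability that rounding the published count yields the wrong $\sigma_j$. Then $e_j\ge p_jr_j/2\ge jp_j/(16\epsilon)$.

We claim that $\sum_{j\le k}p_j\ge k/10$ for every $k\le m$. For $k\ge5$, we have $3\epsilon r_k<k$, so this follows from Lemma 3 after conditioning on the later bits. For $j\le4$, privacy gives $p_j\ge e^{-\epsilon r_j}/2\ge e^{-3/2}/2>1/10$.

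Since $j\ge p_1+\dots+p_j$, it follows that
$$\sum_{j\le k}jp_j\ge\frac12\Big(\sum_{j\le k}p_j\Big)^2\ge\frac1{200}\sum_{j\le k}j.$$
The weights $1/D_j$ are nonincreasing. Summation by parts now gives $\sum_je_j/D_j\ge\frac1{3200\epsilon}\sum_jj/D_j$. The larger of the two lower bounds is $\Omega(\Phi(T))$. □

**COROLLARY 1 (GAP TO *Oracle*).** *For every $T$ with $\epsilon D_1\ge Km\ln m$,*
$$\Omega(1)\le\frac{\mathrm{Orc}(T)}{\Phi(T)}\le O\Big(1+\ln\frac m{h(T)}\Big).$$
*For every integer $D\ge\max\{\delta,Km\ln m/\epsilon\}$ and every $n\ge2m^2D$, the upper bound is attained up to a constant factor by datasets with $D_1=D$.*

PROOF. Write $h=h(T)$. The lower bound follows from $j/D_j\le D_j^{-1/2}\sum_{i\le j}D_i^{-1/2}$. The upper bound follows from
$$\Big(\sum_{j>h}D_j^{-1/2}\Big)^2\le\Big(\sum_{h<j\le m}\frac1j\Big)\Big(\sum_j\frac j{D_j}\Big)\le\ln\frac mh\cdot\sum_j\frac j{D_j}.$$
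For tightness, let $h=\min\{m,\lceil\ln\epsilon D\rceil\}$, and take any dataset with minority counts $\lceil D\max\{1,j/h\}^2\rceil$. With $L=1+\ln(m/h)$, we have $\mathrm{Orc}(T)=\Theta(h^2L^2/(\epsilon mD))$ and $\Phi(T)=\Theta(h^2L/(\epsilon mD))$. □

Taking $\delta=D=\lceil Km\ln m/\epsilon\rceil$ gives $h=O(\log m)$, and hence a gap of $\Theta(\log m)$ with $n=O(m^3\log m/\epsilon)$. The gain holds on every dataset with these counts, whatever the correlations among its attributes. The worst-case gap is bounded only when $\epsilon D_1$ is exponential in $m$.

## 7. RELATED WORK

Xiao et al. [17] introduced the overall error objective and the *Oracle* benchmark studied here. Cormode et al. [4] optimize non-uniform budgets for marginals and other query strategies. Ghazi et al. [10] bound the additive slack needed for a uniform multiplicative error on general workloads. Theorem 4 addresses a narrower workload, but it determines the error around each dataset up to a constant.

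Hardt and Talwar [11] developed packing lower bounds and the $K$-norm mechanism. Bhaskara et al. [1] give polylogarithmic approximations for general linear queries. They also show that, when the dataset size is unrestricted, data-independent noise loses only a constant factor. The averaging in Lemma 1(b) is a finite-size version of that idea. Steinke and Ullman [16] obtain the optimal maximum error for one-way marginals with a common error target. To our knowledge, the gap between the packing bound and the sum rule for unequal targets had not been resolved for datasets of a given size.

Bounds on the dataset size are also exploited by Nikolov, Talwar, and Zhang [15], by Nikolov [14], and by Fitzsimons [9]. Their improvements concern large workloads with errors that grow polynomially in $n$. Ours persists for $\epsilon n$ as large as $2^{o(m)}$.

Cancellation of privacy losses is the basis of advanced composition [8], which yields approximate differential privacy. Lin et al. [12] convert approximate privacy into pure privacy by post-processing. If the failure probability must be exponentially small in $m$, however, the advanced composition bound is no better than the sum rule.

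*Counterweight* borrows several ideas. Using the distance to a well-behaved input goes back to Dwork and Lei [6]. Borgs et al. [2] extend private algorithms from a subset of the inputs to all inputs. Our hidden level, whose threshold relaxes by one step per replaced tuple, resembles the nested good sets of Brown, Hopkins, and Smith [3]. Here the tuples are tested against the sampled noise, so we need no distributional assumption on the data. Splitting a random sum into its largest terms and a sub-Gaussian remainder follows Montgomery-Smith [13]. The information-theoretic form of Lemma 3 is standard; see De [5].

## 8. CONCLUSIONS

For one-way marginals, dividing the privacy budget is optimal up to a constant among algorithms that see only the counts. An algorithm that inspects the tuples needs to divide it only among logarithmically many marginals, and it pays a packing cost for the rest. Under the conditions of Theorem 4, this improves on the *Oracle* benchmark by a factor of up to $\Theta(\log m)$, which is the largest possible improvement in the locally minimax sense.

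Three cases are not settled here. The first is overlapping marginals, where our upper bound applies but need not be tight. The second is relative error with non-binary attributes or with sanity bounds below $m\log m/\epsilon$. The third is $\epsilon>1$. It also remains open whether the constants can be reduced enough to help at practical values of $m$.

## 9. REFERENCES

[1] A. Bhaskara, D. Dadush, R. Krishnaswamy, and K. Talwar. Unconditional differentially private mechanisms for linear queries. In *STOC*, 2012.

[2] C. Borgs, J. Chayes, A. Smith, and I. Zadik. Private algorithms can always be extended. arXiv preprint, 2018.

[3] G. Brown, S. B. Hopkins, and A. Smith. Fast, sample-efficient, affine-invariant private mean and covariance estimation for subgaussian distributions. In *COLT*, 2023.

[4] G. Cormode, C. M. Procopiuc, D. Srivastava, and G. Yaroslavtsev. Accurate and efficient private release of datacubes and contingency tables. arXiv:1207.6096, 2012.

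[5] A. De. Lower bounds in differential privacy. In *TCC*, 2012.

[6] C. Dwork and J. Lei. Differential privacy and robust statistics. In *STOC*, 2009.

[7] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

[8] C. Dwork, G. N. Rothblum, and S. Vadhan. Boosting and differential privacy. In *FOCS*, 2010.

[9] J. Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418, 2026.

[10] B. Ghazi et al. PREM: Privately answering statistical queries with relative error. arXiv:2502.14809, 2025.

[11] M. Hardt and K. Talwar. On the geometry of differential privacy. In *STOC*, 2010.

[12] Y. Lin, E. Wang, Y.-A. Ma, and Y.-X. Wang. Purifying approximate differential privacy with randomized post-processing. arXiv:2503.21071, 2025.

[13] S. J. Montgomery-Smith. The distribution of Rademacher sums. *Proc. of the American Mathematical Society*, 109(2):517–522, 1990.

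[14] A. Nikolov. Private query release via the Johnson–Lindenstrauss transform. In *SODA*, 2023.

[15] A. Nikolov, K. Talwar, and L. Zhang. The geometry of differential privacy: The sparse and approximate cases. In *STOC*, 2013.

[16] T. Steinke and J. Ullman. Between pure and approximate differential privacy. arXiv:1501.06095, 2015.

[17] X. Xiao, G. Bender, M. Hay, and J. Gehrke. iReduct: Differential privacy with reduced relative errors. In *SIGMOD*, 2011.

## APPENDIX

## A. IMPLEMENTING *Counterweight*

We implement Line 2 of Figure 1 by rejection sampling. Only the accepted output is published; the number of trials is not.

Let $U_t$ be the right side of (9) with $h=0$, so that $\theta=t$. The function $f_tU_t$ is a sum of at most $2n+1$ components. By Lemma 2, their total mass is at most $1+2\nu(T)\le3n$.

Each component is a multiple of a product density. The first is $f_t$ itself. The others have the form $\omega_xf_tR_x^\pm$, and they alter only the cells $(j,x_j)$ with $\lambda_j>t$. In such a cell, $u=\psi(z_{j,x_j}/\lambda_j)$ has density proportional to $e^{\pm\beta_ju}$ on $[-1,1]$, where $\beta_j=t\gamma_j/\lambda_j$. This variable can be sampled by inversion. The mass of the component is
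$$\omega_x\,e^{-6bt}\prod_{\lambda_j>t}\frac{\sinh\beta_j}{\beta_j}.$$

One trial proceeds as follows.

1. Draw $t$ from $\pi$.
2. Choose each component with probability equal to its mass divided by $3n$. Reject with the remaining probability.
3. Draw $z$ from the chosen component, and accept with probability $W_{T,t}(z)/U_t(z)$.

A trial accepts $(t,z)$ with density $g_T(t,z)/(3n)$, so repeating it until acceptance gives an exact sample. Each trial takes $O(nm+\sum_js_j)$ operations.

It remains to bound the acceptance probability. By (8) with $\theta=2t$ and $\alpha=4b$, a fixed tuple is $t$-aligned with probability at most $2e^{-8bt}$. Suppose that $t\ge\ln(4n)/(8b)$. Then with probability at least $1/2$, no tuple of $T$ is $t$-aligned, in which case $W_{T,t}=1$. These values of $t$ have probability at least $(4n)^{-1/8}/e$ under $\pi$. A trial therefore accepts with probability $\Omega(n^{-9/8})$. We have proved the following.

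**PROPOSITION 2 (RUNNING TIME).** *If $P(\Lambda)\le b\le1$, then Counterweight can be sampled exactly, on every dataset, in an expected $O\big(n^{9/8}(nm+\sum_js_j)\big)$ real operations.* □
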